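# A Short Proof of the Trade-Off Between Worst and Expected Cost in Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Saettler, Laber and Cicalese proved that, for every $\rho>0$, every instance of the decision tree problem has a tree whose worst cost is within a factor $1+\rho$ of the optimum and whose expected cost is within a factor $1/(1-e^{-\rho})$ of the optimum. They also proved that this trade-off cannot be improved. We give short, self-contained proofs of both statements. The upper bound takes one integral, with a weight known from scheduling and ski rental. For the lower bound we replace their exponentially large instance by one of linear size, in which it suffices to inspect a single path of the tree. A variant shows that the trade-off remains tight for binary tests of unit cost, which answers a question of the same authors.

**Keywords** Decision trees · Bicriteria optimization · Ski rental

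## 1 Introduction

An instance $I=(S,\mathcal C,T,p,c)$ of the decision tree problem consists of a finite set $S$ of objects, a partition $\mathcal C$ of $S$ into classes, a finite set $T$ of tests, a probability distribution $p$ on $S$, and a positive rational cost $c(t)$ for each test $t$. A test is a function on $S$, and it *separates* two objects if its values on them differ. Any two objects of different classes are separated by some test. The task is to find the class of an unknown object by performing tests adaptively.

A *decision tree* for a set of objects is a leaf if they all lie in one class. Otherwise its root is a test that is not constant on the set, and for each outcome it has a subtree that is a decision tree for the objects with that outcome. Each object $s$ follows a path from the root of a tree $D$ to a leaf, and $\mathrm{cost}(D,s)$ is the total cost of the tests on this path. The *worst* and *expected testing costs* are

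$$
\mathrm{cost}_W(D)=\max_{s\in S}\mathrm{cost}(D,s),\qquad
\mathrm{cost}_E(D)=\sum_{s\in S}p(s)\,\mathrm{cost}(D,s).
$$

Their minima over all decision trees for $S$ are denoted by $OPT_W(I)$ and $OPT_E(I)$.

By these definitions, no test occurs twice on a path, and the tests on the path of $s$ separate $s$ from every object of another class. We may also describe a tree by any testing procedure that determines the class: skipping tests whose outcome is known, and stopping once the class is known, gives a decision tree in which no object pays more.

A tree that is optimal for one measure can be far from optimal for the other. How close can one tree come to both optima? Saettler, Laber and Cicalese [8] found the exact answer, and our purpose is to prove it more simply.

### 1.1 Our Results

In Section 2 we prove the upper bound [8, Theorem 1]: some tree has worst cost at most $(1+\rho)OPT_W(I)$ and expected cost at most $OPT_E(I)/(1-e^{-\rho})$. We use the same trees as [8], which begin like an optimal tree for the expected cost and then switch to an optimal tree for the worst cost. In [8] they are analyzed through a nonlinear program and its Karush–Kuhn–Tucker conditions. We average over the switching point instead.

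In Section 3 we prove the matching lower bound [8, Theorem 3]. This is the longer part of [8], and it is where our main simplification lies. For a worst-cost budget $W+C$, the instance of [8] has $\Theta(2^CW)$ objects and five-valued tests defined through an auxiliary binary tree. Its analysis describes the sets of objects that can reach a node, pushes costly tests downward by an exchange argument, and counts leaves level by level.

We keep three ingredients of that instance: geometric probabilities, one costly test, and pairs of negligible objects that only the costly test separates. The new idea is to put the whole tail of the distribution on *one object that answers 0 to every cheap test*. No cheap test can then remove the tail early, so nothing is needed to force an order on the tests. The instance has $3C+4$ objects, and the proof follows the path of this one object.

In Section 4 we adapt the construction to uniform testing costs, a case left open in [8]. None of our proofs depends on an outside result.

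### 1.2 Related Work

Switching from one optimal solution to another is the method of Stein and Wein [9] for scheduling with two objectives. Aslam, Rasala, Stein and Young [1] obtained the factors $1+\rho$ and $1/(1-e^{-\rho})$ in that setting; see also [6]. Their note treats $\rho\le 1$ and omits the proof, but it identifies the density proportional to $e^x$ as the dual solution. Section 2 carries out their dual argument for decision trees, and we claim no new idea there. Averaging with uniform weights, which gives a weaker bound, appears in [7].

Exponential weights also underlie the randomized ski rental algorithm of Karlin, Manasse, McGeoch and Owicki [3]. Kumar, Purohit and Svitkina [4] use a truncated version, which Wei and Zhang [10] showed to be essentially optimal. The last line of our lower bound is the familiar ski rental fact that, under a suitable geometric distribution, every buying time has the same expected cost.

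For decision trees, an $O(\log |S|)$-approximation of both optima can be computed in polynomial time [2]. In the special case of prefix codes, both optima can be approached simultaneously as the number of objects grows [5].

## 2 Trade-Off: Upper Bound

Let $D_E$ and $D_W$ be trees attaining $OPT_E(I)$ and $OPT_W(I)$. If there is only one class, both optima are zero and there is nothing to prove. Otherwise, scale the costs so that $OPT_W(I)=1$.

For $x\in[0,\rho]$, let $D^x$ be the tree given by the following procedure.

> Follow $D_E$ as long as the amount paid, including the next test, is at most $x$. If this does not reach a leaf, run $D_W$ from its root.

As $x$ grows, $D^x$ changes only finitely many times, so the integrals below exist.

**Proposition 1** *Every object $s$ satisfies $\mathrm{cost}(D^x,s)\le x+1$ for all $x\in[0,\rho]$, and*

$$
\int_0^\rho \mathrm{cost}(D^x,s)\,e^x\,dx\ \le\ e^\rho\,\mathrm{cost}(D_E,s). \tag{1}
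$$

**Proof** The procedure spends at most $x$ in $D_E$ and at most $1$ in $D_W$, which gives the first claim. Put $d=\mathrm{cost}(D_E,s)$ and $m=\min\{d,\rho\}$. If $x\ge d$, then $s$ reaches its leaf in $D_E$ and pays $d$. Since $(xe^x)'=(x+1)e^x$, the integral in (1) is at most

$$
\int_0^m (x+1)e^x\,dx+\int_m^\rho d\cdot e^x\,dx
= me^m+d\,(e^\rho-e^m)\le d\,e^\rho. \qquad\square
$$

**Theorem 1** *For every instance $I$ and every $\rho>0$, some decision tree $D$ satisfies*

$$
\mathrm{cost}_W(D)\le(1+\rho)\,OPT_W(I)
\quad\text{and}\quad
\mathrm{cost}_E(D)\le\frac{OPT_E(I)}{1-e^{-\rho}}.
$$

**Proof** Let $D$ have the least expected cost among the trees $D^x$. Proposition 1 gives $\mathrm{cost}_W(D)\le1+\rho$. Multiplying (1) by $p(s)$ and summing over $s$ gives

$$
(e^\rho-1)\,\mathrm{cost}_E(D)\le\int_0^\rho\mathrm{cost}_E(D^x)\,e^x\,dx\le e^\rho\,OPT_E(I). \qquad\square
$$

## 3 Trade-Off: Lower Bound

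We first state the properties of our instances and deduce the lower bound. The construction follows.

**Theorem 2** *Let $W\ge2$ and $N\ge1$ be integers, and put $q=1-1/W$. There is an instance $I$ with $3N+1$ objects, each in its own class, such that:*

1. *$OPT_W(I)\le W$.*
2. *$OPT_E(I)\le W(1-q^N)$.*
3. *Every decision tree $D$ with $\mathrm{cost}_W(D)<W+N$ has $\mathrm{cost}_E(D)\ge W$.*

**Theorem 3** *Given $\rho>0$ and $\epsilon>0$, there are infinitely many instances $I$ in which every decision tree $D$ with $\mathrm{cost}_W(D)\le(1+\rho)OPT_W(I)$ satisfies*

$$
\mathrm{cost}_E(D)>\Big(\frac1{1-e^{-\rho}}-\epsilon\Big)OPT_E(I). \tag{2}
$$

*The instances can be chosen with positive rational probabilities and with $OPT_E(I)\le1$. Then (2) also gives the additive form $\mathrm{cost}_E(D)>OPT_E(I)/(1-e^{-\rho})-\epsilon$.*

**Proof** Apply Theorem 2 with $N=\lfloor\rho W\rfloor+1$. By item 1, a tree $D$ as in the statement has $\mathrm{cost}_W(D)\le(1+\rho)W<W+N$. Items 2 and 3 give

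$$
\frac{\mathrm{cost}_E(D)}{OPT_E(I)}\ge\frac1{1-(1-1/W)^N}.
$$

The right side tends to $1/(1-e^{-\rho})$ as $W\to\infty$. Hence (2) holds for all large $W$.

Fix such a $W$. There are finitely many trees, their worst costs do not depend on $p$, and both sides of (2) are continuous in $p$. The strict inequalities (2) therefore survive when $p$ is replaced by a sufficiently close positive rational distribution. Finally, dividing all costs by $W$ makes $OPT_E(I)\le OPT_W(I)\le1$. $\square$

### 3.1 The Structure of the Instance

**The objects.** There is one object $z$, and there are three objects $a_i,b_i,b_i'$ for each $i=1,\dots,N$. Each object forms its own class. The probabilities are

$$
p(a_i)=q^{i-1}-q^i,\qquad p(z)=q^N,\qquad p(b_i)=p(b_i')=0.
$$

**The tests.** The *costly* test $t^*$ has cost $W$ and separates every two objects. The *cheap* tests $t_1,\dots,t_N$ have cost $1$ and are given by

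$$
t_i(s)=\begin{cases}
1&\text{if } s=a_i,\\
2&\text{if } s\in\{b_i,b_i'\},\\
0&\text{otherwise.}
\end{cases}
$$

Thus $z$ answers $0$ to every cheap test, and only $t^*$ separates $b_i$ from $b_i'$.

We need two facts about the probabilities. Since $p(a_i)$ decreases with $i$ and its partial sums telescope, for every $j\ge0$,

$$
\text{any set of at most } j \text{ of the objects } a_i \text{ has probability at most } 1-q^j. \tag{3}
$$

Since $1-q=1/W$, for every $k\ge0$,

$$
\sum_{j=0}^{k-1}q^j=W(1-q^k). \tag{4}
$$

### 3.2 Proof of Theorem 2

**Proof of 1** The test $t^*$ alone identifies the object. $\square$

**Proof of 2** Perform $t_1,\dots,t_N$ in order until some $t_i$ gives a nonzero answer. If that answer is $1$, the object is $a_i$. If it is $2$, which has probability zero, finish with $t^*$. If all answers are $0$, the object is $z$. The test $t_{j+1}$ is performed with probability $q^j$, so the expected cost is $W(1-q^N)$ by (4). $\square$

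**Proof of 3** Follow the path of $z$ in $D$. Let $k$ be the number of cheap tests it passes before it meets $t^*$ or a leaf.

Suppose that $k=N$, and let $t_i$ be the last of these tests. The object $b_i$ agrees with $z$ on the earlier ones, so it takes all $N$ cheap tests. It must also take $t^*$ to be separated from $b_i'$. It then pays $W+N$, contrary to the hypothesis.

So some $t_i$ is not among the $k$ tests. Both $b_i$ and $b_i'$ accompany $z$ through them, so the next node is not a leaf. It is therefore $t^*$.

Each cheap test diverts from the path just one object of positive probability, namely one of $a_1,\dots,a_N$. By (3), the probability of remaining on the path after $j$ cheap tests is at least $q^j$. Counting only the tests on this path and using (4), we obtain

$$
\mathrm{cost}_E(D)\ \ge\ \sum_{j=0}^{k-1}q^j+Wq^k\ =\ W. \qquad\square
$$

## 4 Further Observations and Open Problems

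**The role of $\epsilon$.** Theorem 3 of [8] contains an $\epsilon$, as ours does, although the abstract of [8] omits it. It cannot be removed. In Section 2, if $x>0$ is smaller than every test cost, then $D^x=D_W$ and $\mathrm{cost}(D^x,s)\le1<x+1$. So (1) is strict on every instance with at least two classes. Consequently some $D^x$ with $x<\rho$ satisfies both bounds of Theorem 1 strictly.

**Uniform costs.** Saettler, Laber and Cicalese [8, Section 4] extend their lower bound to uniform probabilities. They ask whether, under uniform *costs*, all sufficiently large instances have a tree within a factor $1+\epsilon$ of both optima. Splitting our costly test into $W$ unit tests shows that they do not.

**Theorem 4** *Given $\rho>0$ and $\epsilon>0$, there are arbitrarily large instances $I$ with two classes, binary tests of unit cost and uniform probabilities, in which every decision tree $D$ with $\mathrm{cost}_W(D)\le(1+\rho)OPT_W(I)$ satisfies (2).*

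**Proof** Keep the objects $z,a_i,b_i$ of Section 3.1 with their probabilities, and put them all in the first class. The second class consists of objects $b_{ih}$ of probability zero, for $1\le i\le N$ and $1\le h\le W$. Each test has cost $1$ and asks whether the object lies in one of the sets

$$
t_i=\{a_i,b_i,b_{i1},\dots,b_{iW}\},\qquad
g_i=\{a_i\},\qquad
u_h=\{b_{1h},\dots,b_{Nh}\}.
$$

The tests $u_1,\dots,u_W$ determine the class, so $OPT_W(I)\le W$. For the expected cost, perform $t_1,\dots,t_N$ until some $t_i$ answers yes; if none does, the object is $z$. After a yes, perform $g_i$, and if that answers no, perform all the $u_h$. This last event has probability zero, so $OPT_E(I)\le W(1-q^N)+1$.

Now let $\mathrm{cost}_W(D)<W+N$ and follow the path of $z$, on which every answer is no. Suppose that it contains all of $t_1,\dots,t_N$, with $t_i$ the last of them. Then $b_i$ takes all $N$ of these tests, because it answers yes only to $t_i$. It also takes every $u_h$, the only test that separates it from $b_{ih}$. This costs at least $W+N$, a contradiction.

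Hence some $t_i$ is missing from the path. Only $t_i$ and $u_h$ separate $z$ from $b_{ih}$, so the path contains all $W$ tests $u_h$. These divert no probability from the path. Let $k$ be the number of other tests on it, each of which diverts at most one of $a_1,\dots,a_N$. By (3), the $(j+1)$st of these other tests is reached with probability at least $q^j$, and each $u_h$ is reached with probability at least $q^k$. Thus

$$
\mathrm{cost}_E(D)\ge\sum_{j=0}^{k-1}q^j+Wq^k=W.
$$

Take $N=\lfloor\rho W\rfloor+1$. The ratio $W/(W(1-q^N)+1)$ tends to $1/(1-e^{-\rho})$. As in the proof of Theorem 3, inequality (2) holds for all large $W$, and it persists for some positive rational distribution $p(s)=m_s/M$ with integers $m_s$ and $M$.

Finally, following [8], replace each object $s$ by $m_s$ copies of probability $1/M$, with the same class and test outcomes as $s$. The trees and their two costs are unchanged, and the distribution is now uniform. $\square$

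For example, $1/(1-e^{-1/2})>5/2$. Taking $\rho=\epsilon=1/2$ gives arbitrarily large unit-cost instances in which no tree is within a factor $3/2$ of both optima.

Theorem 4 uses classes with many objects. Our arguments do not determine the best trade-off when the tests are binary and of unit cost and every object forms its own class. That setting includes the prefix codes studied in [5].

## References

1. Aslam, J., Rasala, A., Stein, C., Young, N.: Improved bicriteria existence theorems for scheduling. In: SODA 1999, pp. 846–847. arXiv:cs/0205008
2. Cicalese, F., Laber, E., Saettler, A.: Diagnosis determination: decision trees optimizing simultaneously worst and expected testing cost. In: ICML 2014, pp. 414–422
3. Karlin, A.R., Manasse, M.S., McGeoch, L.A., Owicki, S.: Competitive randomized algorithms for nonuniform problems. Algorithmica 11(6), 542–571 (1994)
4. Kumar, R., Purohit, M., Svitkina, Z.: Improving online algorithms via ML predictions. In: NeurIPS 2018. arXiv:2407.17712
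5. Milidiú, R.L., Laber, E.S.: Bounding the inefficiency of length-restricted prefix codes. Algorithmica 31(4), 513–529 (2001)
6. Rasala, A., Stein, C., Torng, E., Uthaisombut, P.: Existence theorems, lower bounds and algorithms for scheduling to meet two objectives. In: SODA 2002, pp. 723–731
7. Saettler, A., Laber, E., Cicalese, F.: Trading off worst and expected cost in decision tree problems and a value dependent model. arXiv:1406.3655 (2014)
8. Saettler, A., Laber, E., Cicalese, F.: Trading off worst and expected cost in decision tree problems. Algorithmica (2017). doi:10.1007/s00453-016-0211-2
9. Stein, C., Wein, J.: On the existence of schedules that are near-optimal for both makespan and total weighted completion time. Oper. Res. Lett. 21 (1997)
10. Wei, A., Zhang, F.: Optimal robustness-consistency trade-offs for learning-augmented online algorithms. In: NeurIPS 2020. arXiv:2010.11443
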